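\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Fb}{\overline{\mathbb{F}}_q}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\spann}{\operatorname{span}}

\title{On the List Size of Random Linear Sum-Rank Metric Codes with Large Blocks: Exact Value near Capacity and a Field-Independent Bound}
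\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random $\F$-linear sum-rank metric codes with $\ell$ blocks of size $m\times\eta$, where the error fraction $\rho\in(0,1)$ and the ratio $b=\eta/m\in(0,1]$ are fixed and $m$ is large. The list-decoding capacity is $1-\kappa$ with $\kappa=\rho+\rho b-\rho^2b$. Liu, Baumeister and Wachter-Zeh bound the list size at rate $1-\kappa-\epsilon$ by $C/\epsilon$, where $C$ is a large power of $q$. We improve this in two ways. There is a constant $K$, depending only on $\rho$ and $b$, for which the following hold with high probability. First, if $\epsilon\le 1/(Kq)$, then the list size is exactly $\lceil\kappa/\epsilon\rceil$, except that it may be one larger when $\kappa/\epsilon$ is an integer. Second, for every $q$ and every $\epsilon$, the list size is at most $K/\epsilon$, even for average-radius list decoding. Both statements hold for every $\ell\ge1$, so they cover rank metric codes, including those with square matrices. The proof shows that, apart from affinely independent points and boundedly many exceptions, every list lies on an algebraic curve of bounded degree.
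\end{abstract}

\section{Introduction}
A \textit{list decoder} \cite{Eli57,Woz58} returns all codewords within a prescribed distance of the received word. At an error fraction $\rho$, short lists are possible only at rates below the \textit{list-decoding capacity}. The question is then how the \textit{list size} grows as the gap $\epsilon$ between rate and capacity shrinks. For random linear codes this is delicate, because a list may satisfy many linear relations, and larger fields allow more of them.

In the sum-rank metric \cite{NU10}, a word consists of $\ell$ matrices of size $m\times\eta$ over $\F$, and its weight is the sum of their ranks. For large blocks with $b=\eta/m\le1$, Liu, Baumeister and Wachter-Zeh \cite{LBW25} identified the capacity as $1-\kappa$, where $\kappa=\rho+\rho b-\rho^2b$. Their main theorem bounds the list size of a random linear code by $C/\epsilon$ when $m$, $\eta$ and $\ell$ grow at the same speed. The constant $C$ from their proof is a large power of $q$. This paper determines the list size when $\epsilon$ is small compared to $1/q$, and removes the dependence on $q$ for all $\epsilon$.

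\subsection{Related Works}
\begin{enumerate}
\item \textit{The Hamming metric.} Let $H_q$ be the $q$-ary entropy function. Zyablov and Pinsker \cite{ZP81} obtained list size $q^{O(1/\epsilon)}$, and Guruswami, H{\aa}stad and Kopparty \cite{GHK11} reduced it to $O_{\rho,q}(1/\epsilon)$. The lower bound $H_q(\rho)/\epsilon-O(1)$ is due to Guruswami et al.\ \cite{GLM22}. It is matched up to an additive constant by Li and Wootters \cite{LW21} for $q=2$, and by Yuan and Zhu \cite{YZ26a} and Silas \cite{Sil26} for every fixed $q$. Silas narrows the list size to two consecutive values for small $\epsilon$.

Kumar and Mon \cite{KM26} proved the bound $O(qH_q(\rho)/\epsilon)$ by the polynomial method. For average-radius list decoding, the bound $O_{\rho,q}(1/\epsilon)$ of \cite{GLS26} was improved to $O(q/(\epsilon\ln q))$ in \cite{YZ26a}. The arguments of \cite{KM26,YZ26a} for these two bounds may well carry over to other metrics, but the bounds grow almost linearly with $q$. No constant independent of both $q$ and $\rho$ is possible \cite{ELM26,YZ26a}; the counterexamples let $\rho$ tend to $1$.

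\item \textit{The rank and sum-rank metrics.} For random $\F$-linear rank metric codes, Ding \cite{Din15} obtained list size $\exp(O(1/\epsilon))$, and Guruswami and Resch \cite{GR18} obtained $O_{\rho,q}(1/\epsilon)$. The paper \cite{LBW25} extends both bounds to the sum-rank metric. For binary rank metric codes, the method of \cite{LW21} gives the upper bound $\kappa/\epsilon+O(1)$. Random Gabidulin codes reach radius $1-R-\epsilon$ at rate $R$ with lists of size $O(1/\epsilon)$ \cite{GXYZ24,YZ26b}, which requires $b$ to be small in terms of $\epsilon$. Explicit list-decodable sum-rank metric codes are constructed in \cite{SYZ26}. For fixed $b$, we know of no earlier bound with the sharp leading constant when $q>2$, and of no earlier $O(1/\epsilon)$ bound whose constant is independent of $q$.
\end{enumerate}

\subsection{Contributions and Organization}
Our main result is Theorem~\ref{th:main}. Fix $\rho$ and $b$, and let $L(\cc)$ be the list size of a random linear code $\cc$ of rate $1-\kappa-\epsilon>0$. There is $K=K(\rho,b)$ such that, with high probability for large $m$ and for all $q$ and $\ell$,
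\begin{align*}
&L(\cc)\le \kappa/\epsilon+K\min\{q,1/\epsilon\} &&\text{for every }\epsilon,\\
&\lceil\kappa/\epsilon\rceil\le L(\cc)\le\lfloor\kappa/\epsilon\rfloor+1&&\text{if }\epsilon\le1/(Kq).
\end{align*}
The lower bound needs only $\epsilon\le1/K$. Moreover, $\cc$ is average-radius list-decodable with list size $K/\epsilon$ over every field. We do not determine the exact list size when $q>1/(K\epsilon)$.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:tools} states the counting tools, namely an estimate for the intersection of two balls and a count of low-rank matrices over extension fields. The proofs for both sections are in the Appendix. Section~\ref{sec:main} proves the lower bound and then the upper bounds, and Section~\ref{sec:out} lists open problems.

The lower bound follows the plan of \cite{GLM22,MRRSW20}: place independent errors around one center and check every linear projection of them. For the upper bounds we first confine the linear relations of a list to an affine subspace of bounded dimension (Lemma~\ref{lem:structure}). Charging successive relations to a ball intersection bound is an idea found in \cite{YZ26a}, and it is related to the increasing chains of \cite{GHK11}. Our version also controls long relations, so that the dimension bound does not depend on $q$.

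The main new step treats that subspace (Theorem~\ref{th:low}). A form of the polynomial method (cf.\ \cite{Dvi09}) covers the list by low-degree varieties on which the weight stays small. The points at infinity of such a variety are low-weight combinations of codewords over an extension field. A random code has too few of these to support a surface, and it allows only $O(\min\{q,1/\epsilon\})$ list elements on each curve. No result of \cite{LBW25} is used.\footnote{In particular we avoid its dimension lemma, which needs an additional hypothesis: subspaces of $\F^n$ of dimensions $w_x$ and $w_y$ always meet in dimension at least $w_x+w_y-n$.}

\section{Preliminaries}\label{sec:pre}
Let $q$ be a prime power, $\eta=bm$ with $b\in(0,1]$, $n:=\eta\ell$ and $N:=mn$. The ambient space is $\cm:=(\F^{m\times\eta})^\ell$, of dimension $N$. Spans and linear independence are over $\F$ unless stated otherwise. Bold letters denote elements of $\cm$, and sans-serif letters denote columns of such elements. A matrix $G$ over $\F$ acts on a column $\mathsf X$ by forming linear combinations.

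\begin{de}[Relative Weight]
For a tuple $\bm X=(X_1,\ldots,X_\ell)$ of $m\times\eta$ matrices over $\F$ or over an extension field, put $\|\bm X\|:=\frac1n\sum_i\rk X_i$. We write $\cb:=\{\bm X\in\cm:\|\bm X\|\le\rho\}$.
\end{de}

Define
\[
\kappa_b(x):=x+bx(1-x),\qquad \kappa:=\kappa_b(\rho),\qquad v(r):=r(m+\eta-r)=m\eta\,\kappa_b(r/\eta).
\]
On $[0,1]$ the function $\kappa_b$ is increasing and concave, with $x\le\kappa_b(x)\le2x$ and $1-x\le\kappa_b'(x)\le2$.

\begin{de}[Random Linear Code, List Size]
For $\epsilon\in(0,1-\kappa)$, let $\cc$ be a uniformly random subspace of $\cm$ of dimension $\lfloor(1-\kappa-\epsilon)N\rfloor$. Its \textit{list size} $L(\cc)$ is the largest number of codewords within relative distance $\rho$ of one point. Equivalently, it is the maximum of $|\ck\cap\cb|$ over the cosets $\ck$ of $\cc$. The code is $(\rho,L)$-\textit{average-radius list-decodable} if any $L+1$ distinct elements of a coset have average relative weight greater than $\rho$. This implies $L(\cc)\le L$.
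\end{de}

Throughout, $\rho$, $b$ and $\epsilon$ are fixed and $m\to\infty$. The terms $o(1)$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\rho,b,\epsilon$, but never on $q$ or $\ell$. In particular, factors $q^{O(m\ell)}$ and $(n+1)^{O(1)}$ are $q^{o(N)}$. \textit{With high probability} means with probability at least $1-q^{-\gamma N}$ for all $m\ge m_0$, where $\gamma>0$ and $m_0$ depend only on $\rho,b,\epsilon$.

Put $\pi:=q^{\dim\cc-N}$, so that $q^{-(\kappa+\epsilon)N-1}\le\pi\le q^{-(\kappa+\epsilon)N}$. A fixed subspace $\cv$ of dimension $w=O(1)$ satisfies
\begin{equation}\label{eq:contain}
(1-q^{-\Omega(N)})\,\pi^w\le\Pr[\cv\subseteq\cc]=\prod_{i=0}^{w-1}\frac{q^{\dim\cc}-q^i}{q^N-q^i}\le\pi^w .
\end{equation}

\begin{lemma}[Volume of Balls]\label{lem:vol}
Uniformly in $x\in[0,1]$, we have $|\{\bm X\in\cm:\|\bm X\|\le x\}|=q^{(\kappa_b(x)+o(1))N}$.
\end{lemma}

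We use the following standard facts \cite[I.7, II.6]{Har77}. Let $\cy\subseteq\Fb^{\,d}$ be an irreducible variety of dimension $j\ge1$, and let $f$ be a polynomial that does not vanish identically on $\cy$.
\begin{enumerate}
\item[(A1)] All components of $\cy\cap\{f=0\}$ have dimension $j-1$, and their degrees sum to at most $\deg f\cdot\deg\cy$.
\item[(A2)] The projective closure of $\cy$ meets the hyperplane at infinity, and all components of the intersection have dimension $j-1$.
\item[(A3)] If $j=1$, then $f$ has at most $\deg f\cdot\deg\cy$ zeros on the normalization of $\cy$, counted with multiplicity.
\end{enumerate}

\section{Counting Tools and Their Properties}\label{sec:tools}
The following constants depend only on $\rho$ and $b$:
\begin{equation}\label{eq:const}
c:=\frac{b(1-\rho)^2}{16},\quad \theta:=\frac{c\rho}{8},\quad t:=\Big\lceil\frac2c\Big\rceil,\quad k:=\Big\lceil\frac1\theta\Big\rceil,\quad d_0:=2kt,\quad \rho_1:=\rho+\frac{b\rho(1-\rho)}{2d_0}.
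\end{equation}
Let $\Delta$ be the least positive integer with $(\rho_1/\rho)^\Delta>(\Delta+1)^{d_0}$, and put $K_0:=\Delta^{d_0}$.

Our first tool says that the overlap of two balls decays exponentially in the distance between their centers. Write $\varphi(\bm E):=|\cb\cap(\cb+\bm E)|/|\cb|$.

\begin{lemma}[Intersection Lemma]\label{lem:int}
Uniformly in $\bm E\in\cm$, we have $\varphi(\bm E)\le q^{-(c\|\bm E\|-o(1))N}$. Moreover,
\begin{equation}\label{eq:mom}
\sum_{\bm E}\varphi(\bm E)^t\le q^{o(N)}\qquad\text{and}\qquad\sum_{\bm E}\varphi(\bm E)^2\le|\cb|\,q^{-(2\theta-o(1))N}.
\end{equation}
\end{lemma}

It has two consequences. The case $j=1$ of the first is a two-summand estimate of the kind used in \cite{GHK11,GR18,LBW25}.

\begin{lemma}[Sums]\label{lem:sum}
Let $1\le j\le k$, let $G,G'\in\F^{j\times j}$ be invertible, and let $\mathsf Y\in\cm^j$. If $\mathsf X,\mathsf X'$ are independent and uniform in $\cb^j$, then
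\[
\Pr[G\mathsf X+G'\mathsf X'+\mathsf Y\in\cb^j]\le q^{-(j\theta-o(1))N}.
\]
\end{lemma}

\begin{lemma}[Collisions]\label{lem:col}
Let $kt/(2\theta)\le L\le1/\epsilon$. Let $G\in\F^{w\times(L+1)}$ have rank $w\ge1$, and suppose that each of its rows sums to zero. If $\mathsf X,\mathsf X'$ are independent and uniform in $\cb^{L+1}$, then
\[
\Pr[G\mathsf X=G\mathsf X']\le q^{-(w\kappa(1+1/L)-o(1))N}.
\]
\end{lemma}

The second tool counts low-weight tuples over an arbitrary extension field. The count drops by a fixed exponential factor when the entries involve a transcendental element.

\begin{lemma}[Extension Lemma]\label{lem:ext}
Let $\mathbb K\supseteq\F$ be a field, and let $\cu\subseteq\mathbb K$ be an $\F$-subspace of dimension $w$, where $1\le w\le d_0$. Let $M(x)$ be the number of $\bm X\in(\cu^{m\times\eta})^\ell$ with $\|\bm X\|\le x$. Then, uniformly in $\mathbb K$, $\cu$ and $x\in[0,1]$:
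\begin{enumerate}
\item $M(x)\le q^{(w\kappa_b(x)+o(1))N}$.
\item If the ratio of two nonzero elements of $\cu$ is transcendental over $\F$, then $M(x)\le q^{((w-1)\kappa_b(x)+x+o(1))N}$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
We begin with the lower bound.

\begin{theorem}[Lower Bound on the List Size]\label{th:lower}
If $\kappa/\epsilon\ge1+kt/(2\theta)$, then $L(\cc)\ge\lceil\kappa/\epsilon\rceil$ with high probability.
\end{theorem}
\begin{proof}
Let $L:=\lceil\kappa/\epsilon\rceil-1$, so that $kt/(2\theta)\le L<\kappa/\epsilon$. For $\mathsf X=(\bm X_0,\ldots,\bm X_L)\in\cb^{L+1}$, let $\cv(\mathsf X)$ be the span of the differences $\bm X_i-\bm X_0$. Let $T$ be the fraction of tuples $\mathsf X$ with $\dim\cv(\mathsf X)=L$ and $\cv(\mathsf X)\subseteq\cc$. If $T>0$, then some coset contains $L+1$ distinct elements of $\cb$.

The fraction of tuples with $\dim\cv(\mathsf X)<L$ is at most $q^L/|\cb|$. Hence \eqref{eq:contain} gives $\mathbb E[T]\ge(1-q^{-\Omega(N)})\pi^L$.

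For the second moment, take independent uniform $\mathsf X,\mathsf X'$. If $\cv(\mathsf X)$ and $\cv(\mathsf X')$ have dimension $L$ and meet in dimension $w$, then both lie in $\cc$ with probability at most $\pi^{2L-w}$. When $w\ge1$, a basis of the intersection gives an equation $G\mathsf X=G'\mathsf X'$, where $G$ and $G'$ are $w\times(L+1)$ matrices of rank $w$ with zero row sums. There are $q^{O(1)}$ such pairs of matrices. For each pair, the Cauchy--Schwarz inequality gives
\[
\Pr[G\mathsf X=G'\mathsf X']\le\big(\Pr[G\mathsf X=G\mathsf X']\,\Pr[G'\mathsf X=G'\mathsf X']\big)^{1/2}.
\]
By Lemma~\ref{lem:col},
\[
\mathbb E[T^2]\le\pi^{2L}\Big(1+\sum_{w=1}^Lq^{-(w(\kappa/L-\epsilon)-o(1))N}\Big)\le(1+q^{-\Omega(N)})\,\pi^{2L}.
\]
Chebyshev's inequality yields $\Pr[T=0]\le\mathbb E[T^2]/\mathbb E[T]^2-1\le q^{-\Omega(N)}$.
\end{proof}

For the upper bounds, we first exclude several patterns of linear relations.

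\begin{de}[Admissible Sequence, Marked Index]
A sequence $\mathsf X=(\bm X_0,\ldots,\bm X_d)$ of linearly independent elements of $\cb$ is \textit{admissible} if it lies in a single coset of $\cc$. An index $a\ge1$ is \textit{marked} if there is $\bm W\in\spann(\bm X_0,\ldots,\bm X_{a-1})$ with $\|\bm W\|\ge\|\bm X_0\|$ and $\bm X_a+\bm W\in\cb$.
\end{de}

\begin{lemma}\label{lem:forbid}
With high probability, $\cc\cap\cb=\{\bm0\}$ and every admissible sequence $\mathsf X=(\bm X_0,\ldots,\bm X_d)$ has the following properties.
\begin{enumerate}
\item $d\le\kappa/\epsilon$ and $\sum_i(\rho-\|\bm X_i\|)\le1/(1-\rho)$.
\item Let $j\in\{1,k\}$, and let $G\in\F^{j\times(d+1)}$ have two invertible $j\times j$ submatrices on disjoint sets of columns. If $G\mathsf X\in\cb^j$, then $d\epsilon\le\kappa-j\theta$. In particular, this never happens for $j=k$.
\item Fewer than $t$ indices are marked.
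\end{enumerate}
\end{lemma}
\begin{proof}
The probability that $\cc\cap\cb\ne\{\bm0\}$ is at most $|\cb|\pi\le q^{-(\epsilon-o(1))N}$. By \eqref{eq:contain}, a fixed independent sequence of length $d+1$ is admissible with probability at most $q^{-d(\kappa+\epsilon)N}$. We apply union bounds.

1. For $d=\lfloor\kappa/\epsilon\rfloor+1$ there are at most $|\cb|^{d+1}$ sequences, so the total probability is at most $q^{(\kappa-d\epsilon+o(1))N}=q^{-\Omega(N)}$. A longer admissible sequence contains one of this length. From now on $d\le\kappa/\epsilon$, so only $O(1)$ values of $d$ occur.

Concavity gives $\kappa_b(x)\le\kappa-(1-\rho)(\rho-x)$ for $x\le\rho$. There are at most $(n+1)^{d+1}$ choices of the weights. By Lemma~\ref{lem:vol}, at most $q^{((d+1)\kappa-1+o(1))N}$ sequences violate the second inequality. Their total probability is at most $q^{(\kappa-1+o(1))N}$.

2. Fix $G$, for which there are $q^{O(1)}$ choices, and fix the $\bm X_i$ outside the two sets of columns. Lemma~\ref{lem:sum} then shows that at most $q^{((d+1)\kappa-j\theta+o(1))N}$ sequences satisfy $G\mathsf X\in\cb^j$. Their total probability is at most $q^{(\kappa-j\theta-d\epsilon+o(1))N}$, which is $q^{-\Omega(N)}$ whenever $d\epsilon>\kappa-j\theta$. For $j=k$ this inequality always holds, because $k\theta\ge1>\kappa$.

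3. Fix $z=\|\bm X_0\|$, a set of $t$ marked indices, and the coefficients of the corresponding elements $\bm W$. This costs a factor $q^{o(N)}$. Now choose the $\bm X_a$ in order. There are at most $q^{(2z+o(1))N}$ choices for $\bm X_0$ and at most $|\cb|$ for each later element. At the $t$ marked indices, Lemma~\ref{lem:int} leaves at most $|\cb|q^{-(cz-o(1))N}$ choices. Since $tc\ge2$, there are at most $q^{(d\kappa+o(1))N}$ sequences in all. Their total probability is at most $q^{-(d\epsilon-o(1))N}$, and $d\ge t\ge1$.
\end{proof}

These exclusions force almost all relations of a list into a subspace of bounded dimension.

\begin{lemma}[Structure of a List]\label{lem:structure}
Suppose that $\cc$ satisfies the conclusions of Lemma~\ref{lem:forbid}. Let $\ck$ be a coset for which $\cl:=\ck\cap\cb$ has at least two elements. Then $\cl$ is the union of
\begin{itemize}
\item an admissible sequence $\bm X_0,\ldots,\bm X_d$,
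\item a set $(\bm X_0+\cd)\cap\cb$, where $\cd\subseteq\cc$ is a subspace of dimension at most $d_0$, and
\item fewer than $k$ further elements.
\end{itemize}
If $\cl\ne\{\bm X_0,\ldots,\bm X_d\}$, then $d\le(\kappa-\theta)/\epsilon$.
\end{lemma}
\begin{proof}
Since $\cc\cap\cb=\{\bm0\}$, we have $\ck\ne\cc$. So the elements of $\ck$ are nonzero, and no two of them are proportional. Let $\bm X_0$ have minimum weight in $\ck$; then $\bm X_0\in\cl$. A nonzero $\bm W\in\spann\ck$ is either a codeword or a multiple of an element of $\ck$. In both cases $\|\bm W\|\ge\|\bm X_0\|$.

We extend the sequence $(\bm X_0)$ in rounds, writing $\cw$ for its current span. Suppose that some set of at most $2k$ elements of $\cl\setminus\cw$ is linearly dependent modulo $\cw$. Take a minimal such set, which has at least two elements. Append all of its elements except one, say $\bm X'$. The sequence stays admissible. Let $\bm X_a$ be the last element appended. By minimality, $\bm X'=\lambda(\bm X_a+\bm W)$ with $\lambda\ne0$ and $\bm W\in\spann(\bm X_0,\ldots,\bm X_{a-1})$. Also $\bm W\ne\bm0$, since $\bm X'$ and $\bm X_a$ are not proportional. Thus $a$ is marked.

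By Lemma~\ref{lem:forbid}.3, the process stops after fewer than $t$ rounds. At that point $\dim\cw\le d_0$, and any $2k$ or fewer elements of $\cl\setminus\cw$ are independent modulo $\cw$. Put $\cd:=\cw\cap\cc$, so that $\cl\cap\cw=(\bm X_0+\cd)\cap\cb$. Complete the sequence to a basis $\bm X_0,\ldots,\bm X_d$ of $\spann\cl$, using elements of $\cl$.

Suppose that $k$ elements of $\cl$ lie neither in $\cw$ nor in this basis. Let $G\in\F^{k\times(d+1)}$ be their coefficient matrix. Every nonzero $u\in\F^k$ gives a nontrivial relation modulo $\cw$ among these $k$ elements and the basis elements outside $\cw$. Such a relation has more than $2k$ terms, so $uG$ has more than $k$ nonzero entries. Hence $G$ has rank $k$, and it keeps rank $k$ when any $k$ columns are deleted. It therefore has two invertible $k\times k$ submatrices on disjoint columns, contrary to Lemma~\ref{lem:forbid}.2.

Finally, an element of $\cl$ outside the basis has at least two nonzero coefficients. The last claim follows from Lemma~\ref{lem:forbid}.2 with $j=1$.
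\end{proof}

The trivial bound $q^{d_0}$ for the set $(\bm X_0+\cd)\cap\cb$ already gives the exact list size when $\epsilon$ is below a large power of $1/q$. To obtain the range $\epsilon\le1/(Kq)$ and a bound free of $q$, we study this set geometrically.

\begin{de}[Generic Weight]
Let $1\le d\le d_0$ and $\bm Z,\bm D_1,\ldots,\bm D_d\in\cm$. Put
\[
\bm A(x):=\bm Z+\sum_{i=1}^dx_i\bm D_i,\qquad\cp:=\{x\in\F^d:\|\bm A(x)\|\le\rho\}.
\]
The \textit{generic weight} $g(\cy)$ of an irreducible variety $\cy\subseteq\Fb^{\,d}$ is the relative weight of $\bm A$ over the function field of $\cy$.
\end{de}

\begin{lemma}\label{lem:cut}
Let $\cy\subseteq\Fb^{\,d}$ be an irreducible variety.
\begin{enumerate}
\item If $g(\cy)\ge\rho_1$, then some $f\in\F[x_1,\ldots,x_d]$ of degree at most $\Delta$ vanishes on $\cp\cap\cy$ but not on $\cy$.
\item If $\cy$ is a curve, then $|\cp\cap\cy|\le q\deg\cy$ and $\sum_{x\in\cp\cap\cy}\big(g(\cy)-\|\bm A(x)\|\big)\le\deg\cy$.
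\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_i$ be the rank of the block $A_i$ over the function field, so that $\sum_ig_i=g(\cy)n$.

1. It suffices to find $f$ over $\Fb$. Indeed, expand its coefficients in a basis of $\Fb$ over $\F$. Each resulting polynomial vanishes on $\cp\cap\cy\subseteq\F^d$, and at least one of them does not vanish on $\cy$.

Suppose that there is no such $f$. Let $P_j$ be the $\Fb$-space of functions on $\cy$ given by polynomials of degree at most $j$, and let $H(j):=\dim P_j$. For $1\le j\le\Delta$, evaluation on $\cp\cap\cy$ is injective on $P_j$. So it is injective on some subset $\cp_j$ of exactly $H(j)$ points.

Take $g_i$ columns of $A_i$ that are independent over the function field. Their combinations with coefficients in $P_{j-1}$ form a subspace of $P_j^m$ of dimension $g_iH(j-1)$. Evaluation embeds this subspace in the direct sum of the column spaces of $A_i(x)$ over $x\in\cp_j$. Thus
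\[
g_iH(j-1)\le\sum_{x\in\cp_j}\rk A_i(x).
\]
Summing over the blocks gives $g(\cy)H(j-1)\le\rho H(j)$. Since $H(0)=1$, we obtain $H(\Delta)\ge(\rho_1/\rho)^\Delta>(\Delta+1)^{d_0}$. This exceeds the number of monomials of degree at most $\Delta$, a contradiction.

2. Some coordinate is nonconstant on $\cy$. By (A1), it takes each value in $\F$ at no more than $\deg\cy$ points, which proves the first claim.

In each block choose a $g_i\times g_i$ minor that does not vanish identically on $\cy$, and let $f$ be the product of these minors. Then $\deg f\le n$. Let $x\in\cy$. After constant row operations, at least $g_i-\rk A_i(x)$ rows of the $i$-th submatrix vanish at $x$. Hence $f$ vanishes to order at least $(g(\cy)-\|\bm A(x)\|)n$ at each point of the normalization above $x$. Now apply (A3).
\end{proof}

It remains to show that a random code makes the generic weight large on every variety that we meet.

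\begin{theorem}[Lists of Bounded Dimension]\label{th:low}
With high probability, the following holds for all $\bm Z\in\cm$ and all subspaces $\cd\subseteq\cc$ of dimension at most $d_0$. The set $\cs:=(\bm Z+\cd)\cap\cb$ satisfies
\[
|\cs|\le K_0q\qquad\text{and}\qquad\sum_{\bm X\in\cs}\big(\rho+\epsilon/4-\|\bm X\|\big)\le K_0 .
\]
In particular, $|\cs|\le K_0\min\{q,4/\epsilon\}$.
\end{theorem}
\begin{proof}
The case $\cd=\{\bm0\}$ is trivial, so fix $d=\dim\cd$ with $1\le d\le d_0$.

\textit{Step 1: a small family of varieties.} Let $\mathfrak V_d:=\{\Fb^{\,d}\}$. For $j\ge2$, let $\mathfrak V_{j-1}$ consist of all components of the sets $\cy\cap\{f=0\}$, where $\cy\in\mathfrak V_j$ and $f\in\F[x_1,\ldots,x_d]$ has degree at most $\Delta$ and does not vanish identically on $\cy$. By (A1), the members of $\mathfrak V_j$ have dimension $j$ and degree at most $\Delta^{d-j}$. There are $q^{O(1)}$ members in total, and the family does not depend on $\cc$.

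For each $\cy\in\mathfrak V_j$, use (A2) to fix a component at infinity. Let $(p_1:\cdots:p_d)$ be its generic point, with the $p_i$ in its function field $\mathbb K$. If $j=1$, then $\mathbb K=\Fb$. If $j\ge2$, then some ratio of two nonzero $p_i$ is nonconstant, hence transcendental over $\F$. The minors of the blocks of $x_0\bm Z+\sum_ix_i\bm D_i$ are homogeneous. Those that vanish on $\cy$ therefore vanish on its projective closure. Consequently, for all $\bm Z,\bm D_1,\ldots,\bm D_d$,
\begin{equation}\label{eq:inf}
g(\cy)\ge\Big\|\sum_ip_i\bm D_i\Big\|.
\end{equation}
The right-hand side does not involve $\bm Z$, so no union bound over centers is needed.

\textit{Step 2: the generic weights are large.} Fix $\cy\in\mathfrak V_j$. Let $f_1,\ldots,f_w$ be a basis of $\cu:=\spann(p_1,\ldots,p_d)$. The matrix expressing the $p_i$ in this basis has rank $w$. So if $\bm D_1,\ldots,\bm D_d$ are independent codewords, then $\sum_ip_i\bm D_i=\sum_if_i\bm D_i'$ for some independent codewords $\bm D_1',\ldots,\bm D_w'$. The map $(\bm D_i')_i\mapsto\sum_if_i\bm D_i'$ is a bijection from $\cm^w$ to $(\cu^{m\times\eta})^\ell$. By \eqref{eq:contain} and \eqref{eq:inf}, the probability that $g(\cy)\le x$ for some $\bm Z$ and some independent codewords $\bm D_i$ is at most $M(x)\,q^{-w(\kappa+\epsilon)N}$.

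For $j=1$ take $x=\rho+\epsilon/4$. Then $\kappa_b(x)\le\kappa+\epsilon/2$, and Lemma~\ref{lem:ext}.1 bounds the probability by $q^{-(\epsilon/2-o(1))N}$. For $j\ge2$ take $x=\rho_1$. By \eqref{eq:const},
\[
(w-1)\kappa_b(\rho_1)+\rho_1\le(w-1)\kappa+\rho+2d_0(\rho_1-\rho)=w\kappa .
\]
So Lemma~\ref{lem:ext}.2 bounds the probability by $q^{-(\epsilon-o(1))N}$.

A union bound over $d$ and the family now shows that, with high probability, all $\bm Z$ and all independent codewords $\bm D_1,\ldots,\bm D_d$ satisfy
\[
g(\cy)>\rho+\epsilon/4\quad(\cy\in\mathfrak V_1),\qquad g(\cy)>\rho_1\quad(\cy\in\mathfrak V_j,\ j\ge2).
\]

\textit{Step 3: covering by curves.} Let $\bm D_1,\ldots,\bm D_d$ be a basis of $\cd$, so that $\bm A$ maps $\cp$ bijectively onto $\cs$. Start with the cover of $\cp$ by $\Fb^{\,d}$. Given a cover by members of $\mathfrak V_j$ with $j\ge2$, cut each member with the polynomial from Lemma~\ref{lem:cut}.1. This gives a cover by members of $\mathfrak V_{j-1}$, and the total degree grows by a factor of at most $\Delta$. We end with a cover of $\cp$ by curves in $\mathfrak V_1$ of total degree at most $\Delta^{d-1}\le K_0$. Summing Lemma~\ref{lem:cut}.2 over these curves proves both bounds. The last claim holds because each term of the sum is at least $\epsilon/4$.
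\end{proof}

We can now prove the main theorem.

\begin{theorem}[List Size of Random $\F$-Linear Sum-Rank Metric Codes]\label{th:main}
Let $\rho\in(0,1)$, $b\in(0,1]$ and $\kappa=\rho+\rho b-\rho^2b$. There is a constant $K=K(\rho,b)$ such that for every $\epsilon\in(0,1-\kappa)$ there are $m_0$ and $\gamma>0$ with the following property. Let $m\ge m_0$ and $\eta=bm$, let $q$ be any prime power, and let $\ell\ge1$. Then a random linear code $\cc\subseteq(\F^{m\times\eta})^\ell$ of dimension $\lfloor(1-\kappa-\epsilon)m\eta\ell\rfloor$ satisfies all of the following with probability at least $1-q^{-\gamma m\eta\ell}$.
\begin{enumerate}
\item $L(\cc)\le\kappa/\epsilon+K\min\{q,1/\epsilon\}$.
\item $\cc$ is $(\rho,\lfloor K/\epsilon\rfloor)$-average-radius list-decodable.
\item If $\epsilon\le1/K$, then $L(\cc)\ge\lceil\kappa/\epsilon\rceil$.
\item If $\epsilon\le1/(Kq)$, then $L(\cc)\le\lfloor\kappa/\epsilon\rfloor+1$. Hence in this range $L(\cc)=\lceil\kappa/\epsilon\rceil$ whenever $\kappa/\epsilon$ is not an integer.
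\end{enumerate}
\end{theorem}
\begin{proof}
Part 3 is Theorem~\ref{th:lower}, once $K\ge(1+kt/(2\theta))/\kappa$. For the other parts, assume the conclusions of Lemma~\ref{lem:forbid} and Theorem~\ref{th:low}. Let $\cl=\ck\cap\cb$ for a coset $\ck$. We may assume $|\cl|\ge2$, since the bounds below are otherwise trivial. Lemma~\ref{lem:structure} gives
\begin{equation}\label{eq:final}
|\cl|\le d+k+K_0\min\{q,4/\epsilon\}.
\end{equation}
As $d\le\kappa/\epsilon$, Part 1 follows for $K\ge k+4K_0$.

For Part 4, let $K\ge(k+K_0)/\theta$, so that $k+K_0q\le\theta/\epsilon$. If $\cl=\{\bm X_0,\ldots,\bm X_d\}$, then $|\cl|=d+1\le\lfloor\kappa/\epsilon\rfloor+1$. Otherwise $d\le(\kappa-\theta)/\epsilon$, and \eqref{eq:final} gives $|\cl|\le\kappa/\epsilon$.

For Part 2, the same decomposition of $\cl$, together with Lemma~\ref{lem:forbid}.1 and Theorem~\ref{th:low}, gives
\begin{equation}\label{eq:excess}
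\sum_{\bm X\in\cl}(\rho-\|\bm X\|)\le\frac1{1-\rho}+K_0+k .
\end{equation}
We apply this at the radius $\rho':=\rho+\epsilon/4$. At that radius the same code has gap $\kappa+\epsilon-\kappa_b(\rho')\ge\epsilon/2$, so \eqref{eq:excess} holds there with high probability. Since $\epsilon<1-\rho$, the radius $\rho'$ lies in $[\rho,(1+3\rho)/4]$. By \eqref{eq:const}, the right-hand side of \eqref{eq:excess} is bounded on this interval by some $K_1=K_1(\rho,b)$.

Any $L+1$ distinct elements of a coset therefore satisfy $\sum_i(\rho'-\|\bm X_i\|)\le K_1$, because elements of weight above $\rho'$ contribute negative terms. Their average weight is at least $\rho'-K_1/(L+1)$. This exceeds $\rho$ when $L=\lfloor K/\epsilon\rfloor$ and $K\ge4K_1$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:out}
For fixed $\rho$ and $b$ and large blocks, the list size of a random linear sum-rank metric code is $\Theta(1/\epsilon)$ as $\epsilon\to0$, with constants that depend on neither the field nor the number of blocks. For $\epsilon\le1/(Kq)$ it equals $\lceil\kappa/\epsilon\rceil$, up to an ambiguity of one when $\kappa/\epsilon$ is an integer.

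Three questions remain open. The first is whether the upper bound $\lfloor\kappa/\epsilon\rfloor+1$ also holds for $q>1/(K\epsilon)$. By our proof, this concerns lists with many points on curves of bounded degree. The second is the true dependence on $\rho$ and $b$, since our $K$ is exponential in a power of $1/(b\rho(1-\rho))$. The third is the case of many blocks of bounded size. There the capacity is different and our estimates do not apply.

\appendix
\section{Appendix}
We use the standard bounds $q^{r(\eta-r)}\le\genfrac{[}{]}{0pt}{}{\eta}{r}_q\le4q^{r(\eta-r)}$. They imply that the number of $m\times\eta$ matrices of rank $r$ lies between $q^{v(r)}/4$ and $4q^{v(r)}$.

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
There are at most $(\eta+1)^\ell$ choices of the block ranks $r_1,\ldots,r_\ell$. If $\sum_ir_i\le xn$, then $\sum_iv(r_i)\le\kappa_b(x)N$, because $\kappa_b$ is concave and increasing. This gives the upper bound. For the lower bound, take all $r_i=\lfloor x\eta\rfloor$.
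\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Put $r:=\rho\eta$ and $h:=\eta-r$. Let $\lambda(x):=v(r)+(m+\eta-2r)(x-r)$ be the tangent to $v$ at $r$. Then $v(x)=\lambda(x)-(x-r)^2$, and $\lambda$ has slope at least $2h$.

\textit{One block.} Fix an $m\times\eta$ matrix $E$ of rank $z$. Let $Q$ be the number of matrices $X$ for which the row spaces $\cR_1$ of $X$ and $\cR_2$ of $X-E$ have dimensions $r_1$ and $r_2$ and meet in dimension $a$. We claim that
\begin{equation}\label{eq:block}
\log_qQ\le\tfrac12\big(\lambda(r_1)+\lambda(r_2)\big)-cmz+O(m).
\end{equation}
Replacing $X$ by $E-X$ if necessary, assume $r_1\le r_2$. Put $u:=r_2-a$. We bound $Q$ in two ways.

First, call row vectors $y_1,\ldots,y_{r_2}\in\F^m$ \textit{good} for $X$ if $y_1X,\ldots,y_{r_1}X$ is a basis of $\cR_1$ and $y_1(X-E),\ldots,y_{r_2}(X-E)$ is a basis of $\cR_2$. If the $y_i$ are drawn uniformly one after another, each must avoid at most two proper subspaces. This happens with probability at least $(1-1/q)^2\ge1/4$. So some fixed choice is good for at least $4^{-\eta}Q$ of the matrices. Extend it to a basis $y_1,\ldots,y_m$, and reveal the vectors $y_iX$ in order. There are at most $q^\eta$ choices for $i\le r_1$, and at most $q^{r_1}$ for $r_1<i\le r_2$. After that, $\cR_1$ and $\cR_2$ are known, and $y_iX\in\cR_1\cap(\cR_2+y_iE)$ has at most $q^a$ choices. Hence
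\[
\log_qQ\le\eta r_1+r_1(r_2-r_1)+a(m-r_2)+O(m)=v(r_1)-(m-r_2)(r_1-a)+O(m).
\]

Second, the row space of $E$ lies in $\cR_1+\cR_2$, which has dimension $r_1+u\le\eta$. So it meets $\cR_1$ in some dimension $j\ge z-u$. For a given $j$, the number of possible $\cR_1$ is
\[
\genfrac{[}{]}{0pt}{}{z}{j}_q\,q^{(z-j)(r_1-j)}\genfrac{[}{]}{0pt}{}{\eta-z}{r_1-j}_q\le16\,q^{r_1(\eta-r_1)-j(\eta-r_1-z+j)} .
\]
Each $\cR_1$ accounts for at most $q^{mr_1}$ matrices. Hence
\[
\log_qQ\le v(r_1)-(z-u)(\eta-r_1-u)+O(m).
\]

Combining the two bounds, $\log_qQ\le\frac12(\lambda(r_1)+\lambda(r_2))-\Gamma+O(m)$, where
\[
\Gamma:=(r_1-r)^2+h(r_2-r_1)+\max\{(m-r_2)(r_1-a),\ (z-u)(\eta-r_1-u)\}.
\]
All three summands are nonnegative. If $r_1>r+h/4$ or $r_2-r_1>h/4$, then $\Gamma\ge h^2/16$. Otherwise $m-r_2\ge h/2$, and so $\Gamma\ge hu/2$. If now $u>h/4$, then $\Gamma\ge h^2/8$. If $u\le h/4$, then $\eta-r_1-u\ge h/2$, and so $\Gamma\ge\frac h2\max\{u,z-u\}\ge hz/4$. In every case $\Gamma\ge(1-\rho)^2\eta z/16=cmz$, which proves \eqref{eq:block}.

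\textit{All blocks.} There are at most $(\eta+1)^{3\ell}$ choices of the triples $(r_1,r_2,a)$ for the $\ell$ blocks. Since $\lambda$ is affine and increasing, every $\bm X\in\cb$ satisfies $\sum_i\lambda(\rk X_i)\le\ell\lambda(r)=\kappa N$. Apply this to $\bm X$ and $\bm X-\bm E$, and sum \eqref{eq:block} over the blocks. We get $|\cb\cap(\cb+\bm E)|\le q^{(\kappa-c\|\bm E\|+o(1))N}$, and Lemma~\ref{lem:vol} gives the bound on $\varphi$.

\textit{Moments.} At most $q^{(2x+o(1))N}$ elements have relative weight at most $x$. Since $tc\ge2$, each of the $n+1$ weights contributes at most $q^{o(N)}$ to $\sum\varphi^t$. In $\sum\varphi^2$, the terms with $\|\bm E\|\le\rho/4$ contribute at most $q^{(\rho/2+o(1))N}\le|\cb|q^{-(\rho/2-o(1))N}$, and $\rho/2\ge2\theta$. The other terms have $\varphi(\bm E)\le q^{-(2\theta-o(1))N}$, while $\sum_{\bm E}\varphi(\bm E)=|\cb|$. This proves \eqref{eq:mom}.
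\end{proof}

For $\mathsf E=(\bm E_1,\ldots,\bm E_j)$ write $\Phi(\mathsf E):=\prod_i\varphi(\bm E_i)$. If $\sigma,\sigma'$ are bijections of $\cm^j$ and $j\le k$, then the Cauchy--Schwarz inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:cs}
\sum_{\mathsf E}\Phi(\sigma\mathsf E)\,\Phi(\sigma'\mathsf E)\le\Big(\sum_{\bm E}\varphi(\bm E)^2\Big)^j\le|\cb|^jq^{-(2j\theta-o(1))N}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\mu$ be the distribution of $G\mathsf X+G'\mathsf X'$. The difference of two independent uniform elements of $\cb^j$ equals $\mathsf E$ with probability $\Phi(\mathsf E)/|\cb|^j$. So by \eqref{eq:cs},
\[
\sum_{\mathsf V}\mu(\mathsf V)^2=|\cb|^{-2j}\sum_{\mathsf E}\Phi(G^{-1}\mathsf E)\,\Phi(G'^{-1}\mathsf E)\le|\cb|^{-j}q^{-(2j\theta-o(1))N}.
\]
The Cauchy--Schwarz inequality gives $\mu(\cb^j-\mathsf Y)\le\big(|\cb|^j\sum_{\mathsf V}\mu(\mathsf V)^2\big)^{1/2}$, and the claim follows.
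\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:col}]
After row operations and a permutation of the columns, $G=[I_w\mid G']$. Every row of $G'$ is nonzero, because the rows of $G$ sum to zero. In particular $w\le L$. The entries of $\mathsf X-\mathsf X'$ are independent, and each equals $\bm E$ with probability $\varphi(\bm E)/|\cb|\le1/|\cb|$. Let $\mathsf E$ consist of the last $L+1-w$ entries. Then
\[
\Pr[G\mathsf X=G\mathsf X']=|\cb|^{-w}J,\qquad J:=\mathbb E\prod_{i=1}^w\varphi\big((G'\mathsf E)_i\big).
\]
We must show that $J\le q^{-(w\kappa/L-o(1))N}$. We use two estimates.

Suppose that $G'$ has an invertible $j\times j$ submatrix with $j\le k$. Condition on the entries of $\mathsf E$ outside its columns, and bound the factors outside its rows by $1$. Then \eqref{eq:cs} gives $J\le q^{-(2j\theta-o(1))N}$.

Suppose that some column of $G'$ has at least $t$ nonzero entries. Condition on the other entries of $\mathsf E$, and keep only $t$ factors that involve this column. Then H\"older's inequality and \eqref{eq:mom} give $J\le|\cb|^{-1}\sum_{\bm E}\varphi(\bm E)^t\le q^{-(\kappa-o(1))N}$.

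If $w<kt$, the first estimate with $j=1$ suffices, since $w\kappa/L\le2\theta$. Now let $w\ge kt$. If $\rk G'\ge k$, the first estimate with $j=k$ suffices, since $2k\theta\ge\kappa\ge w\kappa/L$. Otherwise fewer than $k$ columns span the column space of $G'$, and every row is nonzero in one of them. So one of these columns has at least $t$ nonzero entries, and the second estimate suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
We start with an observation that holds over any extension field of $\F$. Let $\cR$ be a subspace of dimension at most $r$ over that field, and let $\cu'$ be an $\F$-subspace of the field. Projection onto some set of at most $r$ coordinates is injective on $\cR$. Therefore
\begin{equation}\label{eq:proj}
\dim_{\F}(\cR\cap\cu'^{\,\eta})\le r\dim_{\F}\cu'.
\end{equation}

Consider one block $X\in\cu^{m\times\eta}$ of rank $r$, with row space $\cR\subseteq\mathbb K^\eta$. The $\F$-space $\cs:=\cR\cap\cu^\eta$ spans $\cR$ over $\mathbb K$. Let $s$ be its dimension. By \eqref{eq:proj}, $\delta:=wr-s\ge0$. At most $q^{ms}$ matrices have row space $\cR$.

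1. The space $\cR$ has at least $2^{-r}q^{rs}$ ordered $\mathbb K$-bases inside $\cs$, because each new basis vector only has to avoid a proper $\F$-subspace of $\cs$. So for a given $s$ there are at most $2^rq^{r(w\eta-s)}$ spaces $\cR$. Since
\[
r(w\eta-s)+ms=w\,v(r)-(m-r)\delta ,
\]
there are at most $q^{wv(r)+O(m)}$ blocks of rank $r$. Summing over the rank patterns as in Lemma~\ref{lem:vol} proves Part 1.

2. Every valuation of a subfield extends to $\mathbb K$ \cite[Section 3.1]{EP05}. Hence $\mathbb K$ has a valuation that is positive on the given transcendental ratio, and it is trivial on $\F$. Dividing $\cu$ by a nonzero element of least value does not change $M(x)$. So we may assume that $\cu$ lies in the valuation ring and contains $1$. Let $\cu_0$ be its intersection with the maximal ideal. Then $w_0:=\dim\cu_0$ satisfies $1\le w_0<w$. Put
\[
\cs_0:=\cR\cap\cu_0^\eta,\qquad s_0:=\dim_{\F}\cs_0,\qquad r_0:=\dim_{\mathbb K}\spann_{\mathbb K}\cs_0 .
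\]

Reduce $\cs$ modulo the maximal ideal. The kernel of this reduction is $\cs_0$. Vectors with independent reductions are independent over $\mathbb K$, so the image spans a space of dimension at most $r$ over the residue field. Its entries lie in the image of $\cu$, which has dimension $w-w_0$. Applying \eqref{eq:proj} to this image and to $\cs_0$ gives
\[
s-s_0\le(w-w_0)r\qquad\text{and}\qquad s_0\le w_0r_0 .
\]
Together these imply $w_0r_0\ge w_0r-\delta$, so $r_0+\delta\ge r$. The first inequality also gives
\[
w_0\eta-s_0\le(w\eta-s)-(w-w_0)(\eta-r)\le(w\eta-s)-(\eta-r).
\]

Now count only the ordered bases of $\cR$ whose first $r_0$ vectors lie in $\cs_0$ and whose other vectors lie in $\cs$. Each $\cR$ has at least $2^{-r}q^{r_0s_0+(r-r_0)s}$ of them. So for given $s,s_0,r_0$, the number of spaces $\cR$ is at most
\[
2^rq^{r_0(w_0\eta-s_0)+(r-r_0)(w\eta-s)}\le2^rq^{r(w\eta-s)-r_0(\eta-r)} .
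\]
After multiplying by $q^{ms}$, the exponent becomes
\[
w\,v(r)-(m-r)\delta-r_0(\eta-r)\le w\,v(r)-r(\eta-r)=(w-1)v(r)+mr .
\]
There are at most $(w\eta+1)^3$ choices of $s,s_0,r_0$. The function $(w-1)\kappa_b(x)+x$ is increasing and concave, so summing over the rank patterns proves Part 2.
\end{proof}

\end{document}
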